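\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Corrected Convergence Guarantee, with a Short Proof,\\
for the Low-Order Explicit Hessian Imitation Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence guarantee of Zhu et al.\ for the Adam-type method LEHI is
revisited. The guarantee is shown to be false as stated: it fails for a
one-variable logistic regression problem with exact gradients. A corrected
guarantee is proved under the original assumptions. The correction multiplies
one constant by a factor $\kappa$ that compares the scaling used by LEHI with
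the one that Adam would use, and linear dependence on $\kappa$ is shown to be
unavoidable. Whenever $\kappa\le1$, as for Adam itself, the original bound
follows with all of its constants. The proof is self-contained and much shorter
than the existing argument, since one identity accounts for both the momentum and
the correlation between the gradient estimate and its scaling. The same proof
confirms that suitable parameters make the expected squared gradient norm
arbitrarily small, whatever the size of $\kappa$.
\end{abstract}

\section{Introduction}\label{sec.introduction}

Adam \cite{KB} divides a running sum of stochastic gradients by the square root
of a running sum of their squares. Because the same gradients appear in the
numerator and the denominator, its steps are bounded however small the
regularization parameter $\epsilon$ may be. This is why D\'efossez, Bottou, Bach,
and Usunier \cite{DBBU} can prove a bound for nonconvex problems that holds for
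every learning rate and depends only logarithmically on $\epsilon$.

The Low-order Explicit Hessian Imitation (LEHI) method of Zhu et al.\ \cite{LEHI}
keeps the numerator of Adam, but builds the denominator from the gradients of an
auxiliary loss, whose squares imitate second derivatives. The main theorem of that
paper \cite[Theorem~3.2]{LEHI} asserts that the bound of \cite{DBBU} survives this
change. Its proof takes several pages and refers to \cite{DBBU} for several more.
It is natural to ask for a short proof, and to ask what relation between the two
gradient sequences such a proof needs.

\subsection{Contributions}

We state at the outset that \cite[Theorem~3.2]{LEHI} cannot be proved as printed,
because it is false. We give a counterexample that uses the loss and auxiliary
loss recommended in that paper. We then prove, under the same assumptions and for
the same range of parameters, that the claimed inequality holds once its constant
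$E$ is multiplied by a mismatch factor $\kappa$, and that no factor of smaller
order suffices. For $\kappa\le1$ this gives the claimed inequality at full
strength. In particular, it gives a new proof of \cite[Theorem~4]{DBBU}.

The proof consists of three short lemmas and imports no result from the analysis
of adaptive methods. The argument in \cite{DBBU,LEHI} expands the momentum into
past gradients, introduces a surrogate denominator for every pair of an iteration
and a lag, treats three kinds of error term by separately tuned Young
inequalities, and estimates two series with square-root weights. Ours conditions
on one iteration at a time, has one surrogate and one resulting error term, and
sums only geometric series.

Earlier work is discussed in \S\ref{sec.literature}. The counterexample and the
corrected theorem are stated in \S\ref{sec.guarantee} and proved in the
appendices. Sharpness is the subject of \S\ref{sec.sharp}, and we conclude in
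\S\ref{sec.conclusion}.

\section{Literature Review}\label{sec.literature}

Two standard devices in the nonconvex analysis of adaptive methods are to replace
the random denominator by a surrogate that is known before the gradient is sampled,
and to bound the accumulated error by a telescoping logarithm. We take both from
Ward, Wu, and Bottou \cite{WWB} and from \cite{DBBU}. Our Lemma~\ref{lem.steps} is
a variant of standard step estimates; compare \cite[Lemmas~5.2 and~A.2]{DBBU}.
The closest precedent for our handling of momentum is the work of Zou et al.\
\cite{Zou}, who derive a recursion for the expected inner product of the gradient
and the step, with contraction factor $\beta_1/\sqrt{\beta_2}$. Wang et al.\
\cite{Wang} use the same factor to define extrapolated iterates, and Alacaoglu et
al.\ \cite{AMMC} use a related one-step identity for AMSGrad. The bounds in
\cite{Zou,Wang} need weaker assumptions on the noise than ours, but control lower
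moments of the gradient norm. The view of the normalized step as a single bounded
random variable is emphasized in \cite{Peng}, and a conditional covariance
decomposition is applied to a different method in \cite{PM}.

What we add to these ideas is Lemma~\ref{lem.key}. Its surrogate is the conditional
mean of the denominator itself, and its error term involves only a bound on the
step and the growth of the denominator. It therefore needs no relation between the
two gradient sequences.

Guarantees for general bounded scalings, at the price of polynomial dependence on
$1/\epsilon$, are known in other parameter regimes; see, e.g., \cite{Guo}.
Examples in which Adam fails to converge appear in \cite{RKK,Toint}. These do not
contradict the bound studied here, which is valid for Adam. Our example in
\S\ref{sec.sharp} borrows from Toint \cite{Toint} the idea of a smooth function
whose gradient is the same at all iterates.

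\section{Development of the Guarantee}\label{sec.guarantee}

Let $f:\R^d\to\R$ be the objective, let $\tilde f$ be the auxiliary objective, and
write $[n]:=\{1,\dots,n\}$. Algorithm~\ref{alg.lehi} recalls LEHI. The choice
$\tilde g_k=g_k$ gives the version of Adam that is analyzed in \cite{DBBU}.

\begin{algorithm}[ht]
\caption{LEHI \cite{LEHI} (vector operations are componentwise)}
\label{alg.lehi}
\begin{algorithmic}[1]
\REQUIRE $w_1\in\R^d$, $0\le\beta_1<\beta_2<1$, $\alpha>0$, and $\epsilon>0$
\STATE set $m_0\gets0$ and $\tilde v_0\gets0$
\FOR{$k=1,2,\dots$}
\STATE obtain estimates $g_k\approx\nabla f(w_k)$ and
       $\tilde g_k\approx\nabla\tilde f(w_k)$
\STATE set $m_k\gets\beta_1m_{k-1}+g_k$ and
       $\tilde v_k\gets\beta_2\tilde v_{k-1}+\tilde g_k^2$
\STATE set $\gamma_k\gets\sqrt{(1-\beta_2^k)/(1-\beta_2)}$ and
       $\alpha_k\gets\alpha(1-\beta_1)\gamma_k$
\STATE set $w_{k+1}\gets w_k-\alpha_km_k/\sqrt{\epsilon+\tilde v_k}$
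\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Claimed Guarantee}

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the estimates
$(g_j,\tilde g_j)$ with $j<k$, and write $\Ex_k:=\Ex[\,\cdot\mid\mathcal F_k]$.
The hypotheses of \cite[Theorem~3.2]{LEHI} are as follows.

\begin{assumption}\label{ass.main}
All iterates lie in an open convex set on which $f\ge f_{\inf}$ and $f$ has an
$L$-Lipschitz gradient. There is a constant $M>0$ such that, almost surely for
every $k$,
\[
\Ex_k[g_k]=\nabla f(w_k)\quad\text{and}\quad
\max\{\|g_k\|_\infty,\|\tilde g_k\|_\infty\}\le\sqrt{M^2-\epsilon}.
\]
\end{assumption}

Given an iteration limit $K$, draw $R_K\in[K]$ independently of the run, with
$\mathbb P[R_K=k]$ proportional to $1-\beta_1^{K-k+1}$. Define
\[
\Delta:=f(w_1)-f_{\inf},\qquad
\tilde K:=K-\frac{\beta_1}{1-\beta_1},\qquad
\Lambda:=\log\left(1+\frac{M^2}{(1-\beta_2)\epsilon}\right)-K\log\beta_2 .
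\]
The claim in \cite{LEHI} is that Assumption~\ref{ass.main} and $K>1/(1-\beta_1)$
imply
\begin{equation}\label{eq.claim}
\Ex[\|\nabla f(w_{R_K})\|_2^2]\le
\frac{2M\Delta}{\alpha\tilde K}+E\,\frac{\Lambda}{\tilde K},
\end{equation}
where
\[
E:=\frac{\alpha dML(1-\beta_1)}{(1-\frac{\beta_1}{\beta_2})(1-\beta_2)}
+\frac{12dM^2\sqrt{1-\beta_1}}{(1-\frac{\beta_1}{\beta_2})^{3/2}\sqrt{1-\beta_2}}
+\frac{2\alpha^2dL^2\beta_1}{(1-\frac{\beta_1}{\beta_2})(1-\beta_2)^{3/2}}.
\]

\subsection{Counterexample}

The proof in \cite{LEHI} bounds the sum of the squared steps by Lemma~B.1 of that
paper. That lemma concerns ratios whose numerator and denominator are generated by
one sequence, but it is applied with $\{g_k\}$ in the numerator and
$\{\tilde g_k\}$ in the denominator. The following theorem, proved in
Appendix~\ref{app.counter}, shows that this gap cannot be filled.

\begin{theorem}\label{th.counter}
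Take the prediction function $p(w,x)=wx$ with $w\in\R$ and the two input/output
pairs $(1,0)$ and $(1,1)$. Let $f$ be the average binary cross-entropy loss, and
let $\tilde f$ be the average of the auxiliary loss $\arcsin(\tanh(p/2))$ from
\cite[Theorem~3.1]{LEHI}. Run Algorithm~\ref{alg.lehi} with exact gradients and
\[
w_1=70,\quad\beta_1=0,\quad\beta_2=0.999,\quad\alpha=0.1,\quad
\epsilon=10^{-7},\quad K=10^6 .
\]
Then Assumption~\ref{ass.main} holds with $L=\frac14$, $M^2=\frac14+\epsilon$, and
$f_{\inf}=\log2$. The left side of \eqref{eq.claim} exceeds $0.249$, while the
right side is less than $0.112$.
\end{theorem}

In this example $\tilde g_k^2=f''(w_k)$, so the Hessian is imitated exactly. The
cause of the failure is familiar from the undamped Newton method: where the
curvature is small and the gradient is not, the step overshoots. Examples for every
$\beta_1\in[0,1)$ are given in \S\ref{sec.sharp}.

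\subsection{Mismatch Factor and Theorem}

Let $v_{k,i}:=\sum_{j=1}^k\beta_2^{k-j}g_{j,i}^2$ be the sum that Adam would form
from the gradient estimates of the run. Define the \emph{mismatch factor} $\kappa$
as the smallest constant such that, almost surely,
\begin{equation}\label{eq.kappa}
\epsilon+v_{k,i}\le\kappa\,(\epsilon+\tilde v_{k,i})
\quad\text{for all }k\in[K]\text{ and }i\in[d].
\end{equation}
This imposes no further assumption, since Assumption~\ref{ass.main} gives
$\kappa\le M^2/((1-\beta_2)\epsilon)$. Our main result is proved in
Appendix~\ref{app.main}.

\begin{theorem}\label{th.main}
Under Assumption~\ref{ass.main}, for every $K>\beta_1/(1-\beta_1)$,
Algorithm~\ref{alg.lehi} satisfies
\begin{equation}\label{eq.main}
\Ex[\|\nabla f(w_{R_K})\|_2^2]\le
\frac{2M\Delta}{\alpha\tilde K}+\kappa E_*\,\frac{\Lambda}{\tilde K},
\end{equation}
where
\[
E_*:=\frac{d}{1-\frac{\beta_1}{\beta_2}}
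\left(\frac{\alpha ML(1-\beta_1+4\sqrt{\beta_1})}{1-\beta_2}
+\frac{9M^2}{2\sqrt{1-\beta_2}}\right)\le E .
\]
In particular, \eqref{eq.claim} holds whenever $\kappa\le1$. Moreover, regardless
of the value of $\kappa$,
\begin{equation}\label{eq.free}
\Ex[\|\nabla f(w_{R_K})\|_2^2]\le\frac{2M\Delta}{\alpha\tilde K}
+\frac{dM^2}{(1-\beta_1)^2\epsilon}
\left(\frac{4\alpha ML(1-\beta_1)}{1-\beta_2}\,\frac{K}{\tilde K}
+\frac{9M^2}{\sqrt{1-\beta_2}}\,\frac{\Lambda}{\tilde K}\right).
\end{equation}
\end{theorem}

Adam has $\kappa=1$. More generally, if $g_{k,i}^2\le C\tilde g_{k,i}^2$ for all
$(k,i)$, then $\kappa\le\max\{1,C\}$. Suppose, for instance, that the prediction
$p$ is scalar and that both estimates are computed from the same single sample,
with the auxiliary losses of \cite{LEHI}. Then one can take $C=\sup(p-y)^2$ for the
squared error and $C=\sup e^{|p|}$ for binary cross-entropy, where the suprema
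range over the predictions and labels that can occur. With minibatches,
cancellation in $\tilde g_k$ may make $\kappa$ larger.

Inequality \eqref{eq.free} rescues the qualitative conclusion drawn in
\cite{LEHI}. Fix $\beta_1$, $\epsilon$, and the constants in
Assumption~\ref{ass.main}. One has $\Lambda/\tilde K\to-\log\beta_2$ as
$K\to\infty$, and $(\log\beta_2)/\sqrt{1-\beta_2}\to0$ as $\beta_2\to1$. Hence any
positive tolerance is met by selecting $\beta_2$, $\alpha$, and $K$, in this order.
For example, $\beta_2=1-K^{-1/2}$ and $\alpha=K^{-3/4}$ make the bound
$O(K^{-1/4})$. If $\kappa$ stays bounded for $\beta_2=1-1/K$ and
$\alpha=K^{-1/2}$, then \eqref{eq.main} gives the faster rate $O(K^{-1/2}\log K)$.

\section{Sharpness Results}\label{sec.sharp}

Under Assumption~\ref{ass.main}, the factor $\kappa$ cannot be replaced by one that
grows more slowly. The instances below use a prescribed bounded sequence
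$\{\tilde g_k\}$, which the assumption permits.

\begin{theorem}\label{th.sharp}
For every $\beta_1\in[0,1)$ there is a constant $c>0$ with the following property.
There are instances that satisfy Assumption~\ref{ass.main}, with
$K>1/(1-\beta_1)$ and $\kappa$ arbitrarily large, for which \eqref{eq.claim} fails
even when $E$ is replaced by $c\kappa E$.
\end{theorem}

\begin{proof}
For a large integer $n$, let $\beta_2=1-n^{-4}$, $\alpha=2\pi$,
$\epsilon=(1-\beta_1)^2n^{-4}$, $M=2$, and $w_1=(0,0)$. Use exact gradients of
\[
f(x,y)=2\sin(x/n)+n^2\sin\big((y-x/n)/n^2\big).
\]
This function is bounded, and its Hessian has norm at most $L=4/n^2$. Its gradient
equals $(1/n,1)$ at every integer multiple of $2\pi(n,1)$.

Put $\theta_k=1-\beta_1^k$ and $(\tau_1,\tau_2)=(n^{-2},1)$. Choose
$\tilde g_{1,i}^2=\tau_i^2\theta_1^2-\epsilon$ and, for $k\ge2$,
\[
\tilde g_{k,i}^2=\tau_i^2\big(\theta_k^2
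+\beta_2\gamma_{k-1}^2(\theta_k^2-\theta_{k-1}^2)\big)-(1-\beta_2)\epsilon .
\]
These numbers are nonnegative because $\tau_i^2\theta_k^2\ge\epsilon$. They are at
most $3\le M^2-\epsilon$ because
$\gamma_{k-1}^2(\theta_k^2-\theta_{k-1}^2)\le2(k-1)(1-\beta_1)\beta_1^{k-1}\le2$.
Since $\gamma_k^2=1+\beta_2\gamma_{k-1}^2$, they yield
$\sqrt{\epsilon+\tilde v_{k,i}}=\tau_i\gamma_k\theta_k$ for all $k\ge1$. By
induction,
\[
g_k=(1/n,1),\qquad m_k=\frac{\theta_k}{1-\beta_1}(1/n,1),\qquad
w_{k+1}=w_k-2\pi(n,1).
\]
Thus Assumption~\ref{ass.main} holds, and the left side of \eqref{eq.claim} exceeds
$1$ for every $K$. Also,
$(\epsilon+v_{k,i})/(\epsilon+\tilde v_{k,i})\le1+n^2/\theta_1^2$ with equality for
$k=i=1$, so $\kappa=1+n^2/(1-\beta_1)^2$.

Each term of $E$ is $O(n^2)$ and $-\log\beta_2=O(n^{-4})$, with constants that
depend only on $\beta_1$. So there is $c>0$ such that
$-c\kappa E\log\beta_2\le\frac12$ for all large $n$. This quantity is the limit of
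the modified right side of \eqref{eq.claim} as $K\to\infty$.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

The bound known for Adam does not pass unchanged to LEHI. It passes with a factor
that measures how far the auxiliary gradients fall short of the original ones, and
the order of this factor is optimal under the stated assumptions. A one-step
identity gives a short proof of the corrected bound, and hence of the bound for
Adam. We have not determined whether the rate $O(K^{-1/4})$ can be improved when
nothing is known about $\kappa$.

\appendix

\section{Proof of Theorem~\ref{th.counter}}\label{app.counter}

Here $f(w)=\frac12\log(1+e^w)+\frac12\log(1+e^{-w})=\log(2\cosh(w/2))$ and
$\tilde f(w)=\arcsin(\tanh(w/2))$. Therefore
\[
f'(w)=\tfrac12\tanh(w/2)\quad\text{and}\quad
\tilde f'(w)^2=f''(w)=\frac1{4\cosh^2(w/2)}\le\min\{\tfrac14,e^{-|w|}\},
\]
so Assumption~\ref{ass.main} holds on $\R$ with the stated constants.

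Let $a_k:=(-1)^{k-1}w_k$ and $h_k:=\alpha_k/(2\sqrt\epsilon)$. The sequence
$\{h_k\}$ is increasing and lies in $[158,5000]$, and the iteration reads
\[
a_{k+1}=\delta_k-a_k,\quad\text{where}\quad
\delta_k:=h_k\frac{\tanh(a_k/2)}{\sqrt{1+\tilde v_k/\epsilon}} .
\]
We show by induction that $a_k\ge60$ for all $k\in[K]$, starting from $a_1=70$.
Suppose that $k<K$ and $a_j\ge60$ for all $j\in[k]$. Since $e^{-60}<10^{-26}$, each
such $j$ has $\tanh(a_j/2)\ge1-2\cdot10^{-26}$ and
$\tilde v_j/\epsilon\le10^{-16}$. Hence $h_j-10^{-12}\le\delta_j\le h_j$. It
follows that $a_2=\delta_1-70\ge70$ and that
\[
a_{j+1}-a_{j-1}=\delta_j-\delta_{j-1}\ge-10^{-12}\quad\text{for }2\le j\le k .
\]
Thus $a_{k+1}\ge70-10^{-12}K\ge60$, which completes the induction.

The left side of \eqref{eq.claim} is therefore at least
$\frac14\tanh^2(30)>0.249$. On the right side, $\tilde K=K=10^6$,
$\Delta=\log\cosh35<35$, and
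\[
E=25M+12\sqrt{1000}\,M^2<108,\qquad
\Lambda/K<22\cdot10^{-6}-\log(0.999)<0.00103 .
\]
So the right side is less than $0.0004+108\cdot0.00103<0.112$. \qed

\section{Proof of Theorem~\ref{th.main}}\label{app.main}

Assumption~\ref{ass.main} is in force throughout, and $\tilde K>0$. Write
\[
G_k:=\nabla f(w_k),\quad s_{k,i}:=\sqrt{\epsilon+\tilde v_{k,i}},\quad
u_{k,i}:=\frac{m_{k,i}}{s_{k,i}},\quad
b:=\frac{\beta_1}{\sqrt{\beta_2}}<1,\quad
\bar\alpha:=\frac{\alpha(1-\beta_1)}{\sqrt{1-\beta_2}} .
\]
Then $u_0=0$, $w_{k+1}=w_k-\alpha_ku_k$, and $\alpha_k$ increases to $\bar\alpha$.
All random variables below are bounded. The recursion for $\tilde v_k$ and the
bound on $\tilde g_k$ give, for $k\ge1$,
\begin{equation}\label{eq.s}
s_{k,i}^2-\beta_2s_{k-1,i}^2=(1-\beta_2)\epsilon+\tilde g_{k,i}^2\le M^2
\quad\text{and}\quad s_{k,i}\le M\gamma_k .
\end{equation}
Hence the numbers $\lambda_{k,i}:=\log\big(s_{k,i}^2/(\beta_2s_{k-1,i}^2)\big)$ are
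positive, and their sum telescopes:
\begin{equation}\label{eq.log}
\sum_{k\in[K]}\lambda_{k,i}=\log(s_{K,i}^2/\epsilon)-K\log\beta_2\le\Lambda .
\end{equation}

The first lemma is the heart of the proof. It shows that $u_k-bu_{k-1}$ is aligned
with the gradient on average, up to an error that \eqref{eq.log} controls.

\begin{lemma}\label{lem.key}
Let $U$ be a constant such that $\|u_k\|_\infty\le U$ almost surely for all
$k\in[K]$. Then, for all $k\in[K]$ and $i\in[d]$,
\[
G_{k,i}\,\Ex_k[u_{k,i}-bu_{k-1,i}]\ge
\frac{G_{k,i}^2}{2M\gamma_k}-\frac94MU^2\,\Ex_k[\lambda_{k,i}].
\]
\end{lemma}

\begin{proof}
Drop the index $i$, and let $r:=s_k-\sqrt{\beta_2}\,s_{k-1}$. By \eqref{eq.s} one
has $0\le r\le M$, and by definition $r/s_k=1-e^{-\lambda_k/2}\le\lambda_k/2$.
Put $\bar s:=\Ex_k[s_k]$ and $\bar r:=\Ex_k[r]$. Since $s_{k-1}$ is
$\mathcal F_k$-measurable, $\bar s-\bar r=\sqrt{\beta_2}\,s_{k-1}=s_k-r$. The
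momentum recursion $g_k=s_ku_k-\beta_1s_{k-1}u_{k-1}$ can therefore be written as
\begin{equation}\label{eq.identity}
\bar s\,(u_k-bu_{k-1})=g_k+(\bar r-r)u_k-b\bar r u_{k-1}.
\end{equation}
The last two terms have total magnitude at most $(2\bar r+r)U$, whose conditional
mean is $3U\bar r$. Apply $\Ex_k$ to \eqref{eq.identity} and multiply by
$G_k/\bar s$ to obtain
\[
G_k\,\Ex_k[u_k-bu_{k-1}]\ge\frac{G_k^2-3U\bar r|G_k|}{\bar s}
\ge\frac{G_k^2}{2\bar s}-\frac{9U^2}{2}\,\frac{\bar r^2}{\bar s}.
\]
Finally, $\bar s\le M\gamma_k$ by \eqref{eq.s}, and the Cauchy--Schwarz inequality
gives $\bar r^2/\bar s\le\Ex_k[r^2/s_k]\le\frac M2\Ex_k[\lambda_k]$.
\end{proof}

Summing this estimate gives a guarantee in terms of the sizes of the steps.

\begin{lemma}\label{lem.sum}
With $U$ as in Lemma~\ref{lem.key} and $S:=\sum_{k\in[K]}\Ex[\|u_k\|_2^2]$, one has
\[
\tilde K\,\Ex[\|G_{R_K}\|_2^2]\le\frac{2M\Delta}{\alpha}
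+\frac{1-\beta_1}{1-b}
\left(\frac{\alpha ML(1-\beta_1)(1+b)}{1-\beta_2}\,S
+\frac{9dM^2}{2\sqrt{1-\beta_2}}\,U^2\Lambda\right).
\]
\end{lemma}

\begin{proof}
Set $w_0:=w_1$ and $P_k:=\Ex[G_k^Tu_k]$, so that $P_0=0$. Lipschitz continuity
gives $(G_k-G_{k-1})^Tu_{k-1}\ge-L\bar\alpha\|u_{k-1}\|_2^2$. Together with
Lemma~\ref{lem.key}, this yields
\[
P_k-bP_{k-1}=\Ex[G_k^T(u_k-bu_{k-1})]+b\,\Ex[(G_k-G_{k-1})^Tu_{k-1}]
\ge\frac{\Ex[\|G_k\|_2^2]}{2M\gamma_k}-e_k,
\]
where
$e_k:=bL\bar\alpha\,\Ex[\|u_{k-1}\|_2^2]+\frac94MU^2\sum_i\Ex[\lambda_{k,i}]\ge0$.
Multiply by $A_k:=\sum_{j=k}^K\alpha_jb^{j-k}$ and sum over $k\in[K]$. The left
side becomes $\sum_k\alpha_kP_k$, because $A_k-bA_{k+1}=\alpha_k$ with
$A_{K+1}=0$. Since $b\ge\beta_1$ and $\alpha_k\le\alpha_j\le\bar\alpha$ for
$j\ge k$, one has
$\alpha\gamma_k(1-\beta_1^{K-k+1})\le A_k\le\bar\alpha/(1-b)$. Using
\eqref{eq.log} to bound $\sum_ke_k$, we find
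\[
\sum_{k\in[K]}\alpha_kP_k\ge
\frac{\alpha}{2M}\sum_{k\in[K]}(1-\beta_1^{K-k+1})\Ex[\|G_k\|_2^2]
-\frac{\bar\alpha}{1-b}\Big(bL\bar\alpha S+\frac94dMU^2\Lambda\Big).
\]
The weights $1-\beta_1^{K-k+1}$ add up to at least $\tilde K$, so the sum on the
right is at least $\tilde K\,\Ex[\|G_{R_K}\|_2^2]$. In the other direction, summing
the smoothness inequality
$f(w_{k+1})\le f(w_k)-\alpha_kG_k^Tu_k+\frac12L\bar\alpha^2\|u_k\|_2^2$ gives
$\sum_k\alpha_kP_k\le\Delta+\frac12L\bar\alpha^2S$. Combine the two bounds,
multiply by $2M/\alpha$, and substitute the value of $\bar\alpha$.
\end{proof}

It remains to bound the steps. This is the only place where $\{g_k\}$ and
$\{\tilde g_k\}$ are compared.

\begin{lemma}\label{lem.steps}
Almost surely,
\[
\max_{k\in[K]}\|u_k\|_\infty^2\le\frac{\kappa}{1-b}\quad\text{and}\quad
\sum_{k\in[K]}\|u_k\|_2^2\le\frac{\kappa d\Lambda}{(1-b)^2}.
\]
\end{lemma}

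\begin{proof}
Fix a coordinate and drop its index. Let $t_k:=\sqrt{\epsilon+v_k}$ and
$q_k:=|m_k|/t_k$, so that $u_k^2\le\kappa q_k^2$ by \eqref{eq.kappa}. The
Cauchy--Schwarz inequality, applied to
$m_k=\sum_{j=1}^kb^{k-j}\beta_2^{(k-j)/2}g_j$, gives
$q_k^2\le1/(1-b^2)\le1/(1-b)$. This proves the first bound.

Relations \eqref{eq.s} and \eqref{eq.log} also hold with $(t,g)$ in place of
$(s,\tilde g)$. Therefore $q_k\le bq_{k-1}+|g_k|/t_k$ and
\[
\sum_{k\in[K]}\frac{g_k^2}{t_k^2}
\le\sum_{k\in[K]}\Big(1-\frac{\beta_2t_{k-1}^2}{t_k^2}\Big)
\le\sum_{k\in[K]}\log\frac{t_k^2}{\beta_2t_{k-1}^2}\le\Lambda .
\]
Since $q_0=0$, the triangle inequality shows that $q:=(q_1,\dots,q_K)$ satisfies
$\|q\|_2\le b\|q\|_2+\sqrt\Lambda$. Summing
$\|q\|_2^2\le\Lambda/(1-b)^2$ over the coordinates proves the second bound.
\end{proof}

The theorem now follows by substitution.

\begin{proof}[Proof of Theorem~\ref{th.main}]
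The number $b$ is the geometric mean of $\beta_1$ and $\beta_1/\beta_2<1$. Hence
\begin{equation}\label{eq.b}
b\le\sqrt{\beta_1},\qquad
\frac{1-\beta_1}{1-b}\le\frac{1-b^2}{1-b}\le2,\qquad
(1-b)^2\ge(1-\beta_1)\Big(1-\frac{\beta_1}{\beta_2}\Big).
\end{equation}
Inserting Lemma~\ref{lem.steps} into Lemma~\ref{lem.sum} gives \eqref{eq.main} with
$E_*$ replaced by
\[
\frac{d(1-\beta_1)}{(1-b)^2}
\left(\frac{\alpha ML}{1-\beta_2}\Big(1-\beta_1+2b\,\frac{1-\beta_1}{1-b}\Big)
+\frac{9M^2}{2\sqrt{1-\beta_2}}\right),
\]
and this is at most $E_*$ by \eqref{eq.b}. The inequality $E_*\le E$ follows from
\[
\frac{4\alpha ML\sqrt{\beta_1}}{1-\beta_2}\le
\frac{2M^2}{\sqrt{1-\beta_2}}+\frac{2\alpha^2L^2\beta_1}{(1-\beta_2)^{3/2}}
\quad\text{and}\quad
\frac92+2\le12\le12\sqrt{\frac{1-\beta_1}{1-\beta_1/\beta_2}} .
\]
For \eqref{eq.free}, note that $|m_{k,i}|\le M/(1-\beta_1)$ and
$s_{k,i}\ge\sqrt\epsilon$. Apply Lemma~\ref{lem.sum} with
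$U=M/((1-\beta_1)\sqrt\epsilon)$ and $S\le dKU^2$, and use $1+b\le2$ together with
the middle bound in \eqref{eq.b}.
\end{proof}

\end{document}
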